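# Bayesian Inference for Rough Diffusivities in Elliptic PDEs: Consistency and Sharp Rate Exponents at Prior-Almost Every Truth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recovery of the diffusivity $f$ in $\nabla\cdot(f\nabla u)=s$ from noisy point values of $u$, in dimension $d\ge2$. The prior is $f=\Phi\circ F$, where $F$ is a fixed Dirichlet–Laplacian Gaussian series or Matérn process of smoothness $\nu\in(0,1)$. Suppose that the link $\Phi$ is analytic, has positive derivative and is bounded away from zero, and that $s\neq0$ almost everywhere. We prove that the posterior is consistent in supremum norm at prior-almost every truth, however small $\nu$ is. This holds on any open observation window, and the source, boundary values and noise level may be unknown. For $d\ge3$ and $\nu\le1/2$, and for $d=2$ and $\nu\le(\sqrt3-1)/2$, the contraction exponent is exactly $\nu/(2\nu+2+d)$: every smaller exponent is attained locally uniformly on an open set of full measure, and no estimator attains a larger one under the prior. For the exponential link we prove prior-almost sure consistency when $(\sqrt2-1)/2<\nu\le1/2$, given a known smooth positive source, zero boundary values and data on the whole domain.

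## 1. Introduction

The steady pressure $u$ of a fluid in a porous medium $\mathcal O\subset\mathbb R^d$ solves

$$\nabla\cdot(f\nabla u)=s\ \text{ in }\mathcal O,\qquad u=b\ \text{ on }\partial\mathcal O.\tag{1}$$

We wish to infer the diffusivity $f>0$ from data $D_n=\{(Y_i,X_i)\}_{i=1}^n$, where

$$Y_i=u(X_i)+\sigma W_i,\qquad W_i\overset{\rm iid}{\sim}N(0,1),\tag{2}$$

and the $X_i$ are i.i.d. uniform on a nonempty open window $\mathcal U\subseteq\mathcal O$, independent of the noise. In the Bayesian approach [1,2] one writes $f=\Phi\circ F$ for a link function $\Phi$ and gives $F$ a Gaussian prior.

Giordano and Nickl [3] obtained algebraic contraction rates for rescaled Gaussian priors. Giordano [4], whose paper is our starting point, extended them to series priors on the Dirichlet–Laplacian eigenbasis. Both papers recover $f$ under Sobolev smoothness greater than $2+d/2$. Later work gives adaptive posteriors [5], linearised methods [6] and polynomial-time estimators [7], always for differentiable diffusivities. These results rest on viewing (1) as a transport equation for $f$, following Richter [8].

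The fields used to model real media are much rougher. For example, the exponential covariance that is common in hydrology [9] has smoothness $1/2$. The closest published result known to us is that of Bonito, Cohen, DeVore, Petrova and Welper [10]. For a known positive source, zero boundary values and $\mathcal U=\mathcal O$, they prove Hölder stability for coefficients in $H^t\cap\mathrm{VMO}$ with $t>1/2$. This does not cover draws from priors of smoothness $\nu\le1/2$.

We show that the posterior nevertheless recovers such diffusivities. Our results hold for almost every truth under a fixed prior, and assume that $s\ne0$ almost everywhere in $\mathcal U$.

- Theorem 1 gives consistency on $\mathcal U$ for every $\nu\in(0,1)$ and $d\ge2$. Its condition on the link holds for $\Phi(t)=f_{\min}+e^t$ with any $f_{\min}>0$, and fails for $\Phi(t)=e^t$.
- Theorem 2 shows, for the same links, that the contraction exponent is $\nu/(2\nu+2+d)$ away from a Lebesgue null set, provided that $\nu\le1/2$ and $4\nu(1+\nu)\le d$. In dimension $d\ge3$ this is the whole range $\nu\le1/2$. Restricting the window, or not knowing $s$, $b$ and $\sigma$, does not change the exponent.
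- Theorem 3 gives consistency for every link, including the exponential, when $(\sqrt2-1)/2<\nu\le1/2$. It uses the observation model of [4].

The main point is that typical diffusivities carry information that the transport equation does not use. At small scales, the amplitude of the oscillations of $\nabla u$ near $x$ is proportional to $|\nabla u(x)|\,(\Phi'/\Phi)(F(x))$. A local quadratic variation of $u$ therefore reveals $(\Phi'/\Phi)(F(x))$. The transport equation controls a different quantity, namely the variation of $f$ along $\nabla u$. We obtain the sharp exponent by combining the two on thin tubes aligned with $\nabla u$.

Recovering a local amplitude from quadratic variations is classical [11,12]. It has been used for noisy diffusions [13], deformed Gaussian fields [14] and stochastic PDEs [15]. Here the equation has no random forcing, and the roughness comes from the unknown coefficient itself. We pass from identification to posterior statements by Doob's martingale argument [16, Section 6.2].

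Section 2 gives the setting, the main theorems and examples of priors. Section 3 treats the exponential link and shows that an exceptional set of truths is unavoidable in Theorem 1. Section 4 discusses the limits of the results. The theorems are proved in the appendices.

## 2. Materials and Methods

### 2.1. Likelihood, Prior and Posterior

Let $\mathcal O\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary. A *link* is a smooth function $\Phi:\mathbb R\to(0,\infty)$ with $\Phi'>0$. We write

$$a:=\Phi'/\Phi .$$

The parameter is

$$\theta=(F,s,b,\sigma)\in C(\overline{\mathcal O})\times C(\overline{\mathcal O})\times C^2(\overline{\mathcal O})\times(0,\infty),$$

and $u$ is the weak solution of (1) with $f=\Phi\circ F$. If $F\in C^\beta(\overline{\mathcal O})$ with $0<\beta<1$, then $u\in C^{1,\beta}(\overline{\mathcal O})$ [17, Theorem 8.34]. We write $P_\theta$ for the law of the infinite data sequence and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product.

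Under the prior $\Pi$, the function $F$ is a centred Gaussian process, independent of $(s,b,\sigma)$. The law of $(s,b,\sigma)$ is arbitrary, subject to one standing assumption: almost surely, $s\ne0$ Lebesgue-a.e. in $\mathcal U$. A point mass corresponds to known $(s,b,\sigma)$. The posterior is

$$d\Pi(\theta\mid D_n)\propto\sigma^{-n}\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n\big(Y_i-u(X_i)\big)^2\Big)\,d\Pi(\theta).$$

We denote by $\mathbb P$ the joint law of $\theta\sim\Pi$ and data drawn from $P_\theta$.

**Condition 1** (prior of smoothness $\nu\in(0,1)$).

1. Almost surely, $F\in C^\beta(\overline{\mathcal O})$ for all $\beta<\nu$.
2. There are $\kappa>0$ and $K_0\in C^2(\mathcal O\times\mathcal O)$ such that $E[F(x)F(y)]=K_0(x,y)-\kappa|x-y|^{2\nu}$ for $x,y\in\mathcal O$.
3. For $x\in\mathcal O$ and $g\in C_c^\infty(\mathbb R^d)$, the norm of $\ell^\nu g((\cdot-x)/\ell)$ in the reproducing kernel Hilbert space (RKHS) of $F$ stays bounded as $\ell\to0$.

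Part 3 implies that $F(x)$ has positive variance for each $x\in\mathcal O$.

**Condition 2** (link). The zero set of $a'$ is Lebesgue null, and there is no $c\ne0$ such that $a(t+c)=a(t)$ on a nonempty open interval.

Condition 2 holds if $a'$ never vanishes. It also holds for every real analytic link with $\inf\Phi>0$. Indeed, $a$ is then analytic, positive and integrable on $(-\infty,0]$, so it is neither constant nor periodic. In particular, all analytic links that are regular in the sense of [4] are covered.

### 2.2. Convergence Rates

For a parameter $\theta$ with Hölder continuous $F$, define the open set

$$\mathcal U_\theta:=\{x\in\mathcal U:\ \nabla u(x)\ne0,\ a'(F(x))\ne0\}.$$

We write $f_0$ for the diffusivity of a ground truth $\theta_0$.

**Theorem 1.** *Assume Conditions 1 and 2. For $\Pi$-almost every $\theta_0$, the set $\mathcal U_{\theta_0}$ has full Lebesgue measure in $\mathcal U$, and for every $\delta>0$,*

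$$\Pi\big(\|f-f_0\|_{L^\infty(\mathcal U)}>\delta\,\big|\,D_n\big)\to0\qquad P_{\theta_0}\text{-almost surely}.$$

The proof shows that $u|_{\mathcal U}$ determines $f|_{\mathcal U}$ within a set of parameters of full prior measure. This fails on the whole parameter space, since $(f,s)$ and $(cf,cs)$ give the same solution.

**Theorem 2.** *Assume Condition 1 and put*

$$\lambda_*:=\frac{\nu}{2\nu+2+d}.$$

*(i) Assume also Condition 2, and that*

$$\nu\le\tfrac12,\qquad 4\nu(1+\nu)\le d.\tag{3}$$

*Then for $\Pi$-almost every $\theta_0$, every compact $K\subset\mathcal U_{\theta_0}$ and every $\lambda<\lambda_*$,*

$$\Pi\big(\|f-f_0\|_{L^\infty(K)}>n^{-\lambda}\,\big|\,D_n\big)\to0\qquad P_{\theta_0}\text{-almost surely}.$$

*(ii) For every link, every $x\in\mathcal O$, every $\lambda>\lambda_*$ and every sequence of possibly randomised estimators $\hat f_n$ of $f(x)$,*

$$\mathbb P\big(|\hat f_n-f(x)|\le n^{-\lambda}\big)\to0 .$$

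Part (ii) applies in particular to a posterior draw, so the exponent in (i) cannot be improved. It also applies when $\mathcal U=\mathcal O$ and $(s,b,\sigma)$ is known. Condition (3) means $\nu\le1/2$ if $d\ge3$, and $\nu\le(\sqrt3-1)/2$ if $d=2$. The exponent $\lambda_*$ is the usual one for estimating the gradient of a regression function of smoothness $1+\nu$.

### 2.3. Examples of Gaussian Priors

We verify Condition 1 for the two families considered in [4], taken without truncation, cut-off or rescaling. Put $\alpha=\nu+d/2$.

**Example 1** (Dirichlet–Laplacian eigenbasis). Let $F=\sum_j\lambda_j^{-\alpha/2}\xi_je_j$, where $(\lambda_j,e_j)$ are the Dirichlet eigenpairs of $-\Delta$ and the $\xi_j$ are independent standard normal variables.

The RKHS embeds in $H^\alpha(\mathcal O)\subset C^\nu(\overline{\mathcal O})$. Hence $E|F(x)-F(y)|^2\lesssim|x-y|^{2\nu}$, and Kolmogorov's criterion gives part 1. For $g\in C_c^\infty(\mathcal O)$ and an integer $m>\alpha/2$, the RKHS norm of $g$ is at most $\|g\|_2^{1-\alpha/(2m)}\|\Delta^mg\|_2^{\alpha/(2m)}$. Scaling gives part 3.

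The covariance is a positive multiple of $\int_0^\infty t^{\alpha-1}p_t^{\mathcal O}(x,y)\,dt$, where $p_t^{\mathcal O}$ is the Dirichlet heat kernel. The integral over $t\ge1$ is smooth. For $t\le1$, the difference between $p_t^{\mathcal O}$ and the free heat kernel is $O(e^{-c/t})$ on compact subsets of $\mathcal O\times\mathcal O$, by the maximum principle. Interior parabolic estimates give the same for its derivatives. Up to a smooth function, the covariance is therefore a positive multiple of

$$\int_0^1t^{\nu-1}e^{-|z|^2/4t}dt=\int_0^\infty t^{\nu-1}\big(e^{-|z|^2/4t}-1\big)dt+\frac1\nu-\int_1^\infty t^{\nu-1}\big(e^{-|z|^2/4t}-1\big)dt,$$

where $z=x-y$. The first term on the right is a negative multiple of $|z|^{2\nu}$, and the others are smooth. This proves part 2.

**Example 2** (Matérn covariance kernel). Let $F$ be the restriction to $\overline{\mathcal O}$ of a stationary process with spectral density proportional to $(k^2+|\xi|^2)^{-\alpha}$, $k>0$. The series for the Bessel function shows that its covariance is $A_1(|z|^2)-|z|^{2\nu}A_2(|z|^2)$, with $A_1,A_2$ entire and $A_2(0)>0$. This gives parts 1 and 2. The RKHS consists of the restrictions of functions in $H^\alpha(\mathbb R^d)$, which gives part 3.

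## 3. Results

### 3.1. Results with the Exponential Link

For $\Phi=\exp$ the function $a$ is constant, and the quadratic variation of $u$ does not reveal $F$. The tube argument still shows that the ratio of two typical diffusivities with the same solution is smoother than either of them. This leads to the following result, which covers log-normal priors.

**Theorem 3.** *Assume Condition 1 with $(\sqrt2-1)/2<\nu\le1/2$, and let $\Phi$ be any link. Suppose that $\mathcal U=\mathcal O$, that $b=0$, and that $s$ is known, smooth and strictly positive on $\overline{\mathcal O}$. Then for $\Pi$-almost every $\theta_0$ and every $\delta>0$,*

$$\Pi\big(\|f-f_0\|_{L^\infty(\mathcal O)}>\delta\,\big|\,D_n\big)\to0\qquad P_{\theta_0}\text{-almost surely}.$$

### 3.2. Results with the Matérn Process Prior

Take $\Phi(t)=f_{\min}+e^t$ with $f_{\min}>0$, so that $a'>0$ everywhere. For the exponential covariance in dimension three, Theorem 2 gives the exact exponent $1/12$ away from the critical points of the true solution.

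The information used in Theorem 1 comes from the prior's description of small scales. It can therefore mislead at atypical truths.

**Corollary 4.** *Take the above link and a Matérn prior with $\nu\in(0,1)$. Let $b$ and $\sigma$ be known, and let $s=\tau s_1$, where $s_1>0$ is known and $\tau$ has a positive prior density on $(0,\infty)$. Fix $c>1$. For prior-almost every $(F,\tau)$, if the data are generated by the diffusivity $f_0=c\,\Phi\circ F$ and the source $c\tau s_1$, then the posterior of $f$ almost surely concentrates at $f_0/c$ in $L^\infty(\mathcal U)$.*

*Proof.* These data have the same law as those generated by $(\Phi\circ F,\tau s_1)$. Apply Theorem 1. ∎

This truth lies in the support of the prior and has the same Hölder regularity as prior draws. Its scale is not identifiable, yet the posterior spread tends to zero around the wrong function.

## 4. Discussion

For links satisfying Condition 2, no positive lower bound on the smoothness is needed for prior-almost sure consistency. Under (3), recovering $f$ has the same rate exponent as recovering $\nabla u$. Adding a constant $f_{\min}$ to the exponential link is usually seen as a device for ensuring ellipticity. Our results show that it also creates a source of information about $f$.

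The statements differ in kind from those of [3–5]. They are not uniform over a smoothness class, they say nothing about a prescribed truth, and they do not apply to priors that change with $n$. Corollary 4 shows that "almost every" cannot be removed in the generality of Theorem 1.

We have not determined the exponent outside (3), the subpolynomial factors in the rate, or the rate near $\mathcal U\setminus\mathcal U_{\theta_0}$. For the exponential link we give no rate, and consistency for $\nu\le(\sqrt2-1)/2$ is not settled here.

## Appendix A. Preliminary Estimates

Condition 1 is assumed throughout the appendices. Put

$$\ell=\ell_n:=n^{-1/(2\nu+2+d)},\qquad\text{so that}\quad\ell^\nu=n^{-\lambda_*},\quad n^{-1/2}=\ell^{1+\nu+d/2}.$$

Fix a smooth radial probability density $\phi$ supported in the unit ball, and let $\psi=\Delta^d\phi$. Write $\phi_r=r^{-d}\phi(\cdot/r)$, and similarly for $\psi$.

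Fix a closed ball $B\subset\mathcal O$ and $0<\varepsilon<\nu^2/4$, and put $\beta=\nu-\varepsilon$. We only consider $n$ with $2\ell<\operatorname{dist}(B,\partial\mathcal O)$. On $B$ define

$$Z=\ell^{1-\nu}\nabla(F*\psi_\ell),\qquad Q=\ell^{1-\nu}\Delta(u*\psi_\ell),\qquad V=a(F)^2|\nabla u|^2 .$$

A *tube kernel* is a probability density of the form

$$w_{x,r,v}=\int_0^1\phi_r(\cdot-x-tv)\,dt,\qquad x,v\in\mathbb R^d.$$

It is *admissible* if $r\ge\ell$ and the $3dr$-neighbourhood of the segment $[x,x+v]$ lies in $B$. We have

$$\|w_{x,r,v}\|_2^2\le\|w_{x,r,v}\|_\infty\lesssim r^{-d}(1+|v|/r)^{-1}.\tag{4}$$

**Lemma A1.** *There is a constant $c_0>0$ such that the following holds, with $\Xi=ZZ^\top-c_0I$. For almost every $F$ there is $M<\infty$ such that, for all $n$,*

$$\|Z\|_{L^\infty(B)}\le M\ell^{-\varepsilon},\tag{5}$$

$$|\langle\Xi,w\rangle|\le M\ell^{-\varepsilon}\big(\ell^{d/2}\|w\|_2+\ell^{2-2\nu}\big),\tag{6}$$

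$$|\langle F,w_{x,r,v}-w_{x,2r,v}\rangle|\le M\ell^{-\varepsilon}\big(r^\nu(1+|v|/r)^{-1/2}+r\big).\tag{7}$$

*In (6), $w$ is any admissible tube kernel, or the uniform density on any axis-parallel cube in $B$ of side at least $\ell$. In (7), $w_{x,r,v}$ is any admissible tube kernel.*

*Proof.* By Condition 1,

$$E[Z(x)Z(y)^\top]=\Gamma\big((x-y)/\ell\big)+O(\ell^{2-2\nu}),\qquad\Gamma=\kappa\nabla^2\big(|\cdot|^{2\nu}*\psi*\psi\big).$$

Away from the origin, the Fourier transform of $-|z|^{2\nu}$ is a positive multiple of $|\xi|^{-2\nu-d}$. By radial symmetry, $\Gamma(0)=c_0I$ with $c_0>0$. The choice of $\psi$ gives $|\Gamma(z)|\lesssim(1+|z|)^{-4d}$.

Thus $Z(x)$ has bounded variance, and $\langle\Xi,w\rangle$ has mean $O(\ell^{2-2\nu})$. By Wick's formula and Young's inequality, each entry of $\langle\Xi,w\rangle$ has variance at most a multiple of

$$\iint w(x)w(y)\big(|\Gamma((x-y)/\ell)|^2+\ell^{4-4\nu}\big)\,dx\,dy\lesssim\ell^d\|w\|_2^2+\ell^{4-4\nu}.$$

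The kernel $\phi_r-\phi_{2r}$ has vanishing moments of orders zero and one. The covariance of $F*(\phi_r-\phi_{2r})$ at points $x,y$ is therefore bounded by a multiple of $r^{2\nu}(1+|x-y|/r)^{2\nu-4}+r^2$. Averaging over the segment shows that the variable in (7) has variance $\lesssim r^{2\nu}(1+|v|/r)^{-1}+r^2$.

All these variables are Gaussian polynomials of degree at most two, so their $L^p$ norms are bounded by $C_p$ times their $L^2$ norms. For fixed parameters, each inequality with $M=1$ therefore fails with probability $O(n^{-A})$ for every $A$. The parameters (position, radius, direction) range over bounded sets of fixed dimension. The variables are Lipschitz in them with constant at most $(1+\|F\|_\infty^2)n^C$, and the right-hand sides are at least $n^{-C}$. A union bound over a net of polynomial size and the Borel–Cantelli lemma complete the proof. ∎

Let $\mathcal G_M=\mathcal G_M(B,\varepsilon)$ be the set of $\theta$ for which (5)–(7) hold for all $n$ and

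$$\max\{\|F\|_{C^\beta},\ \|u\|_{C^{1,\beta}},\ \|s\|_\infty,\ \sigma\}\le M.$$

Then $\Pi(\mathcal G_M)\uparrow1$ as $M\to\infty$. Let $\Theta_0$ be the intersection of the sets $\bigcup_M\mathcal G_M(B,\varepsilon)$ over rational $\varepsilon$ and balls with rational centre and radius. It has prior probability one. From now on, constants in $\lesssim$ may depend on $B$, $\varepsilon$ and $M$, but not on $n$.

**Lemma A2.** *Let $\theta\in\mathcal G_M$. Then, on $B$,*

$$|Q+a(F)\nabla u\cdot Z|\lesssim\ell^{\nu-2\varepsilon}+\ell^{1-\nu}.\tag{8}$$

*Moreover, for every admissible $w=w_{x,r,v}$,*

$$|\langle Q^2-c_0V,w\rangle|\lesssim\ell^{-3\varepsilon}\Big(\ell^{d/2}\|w\|_2+|v|^\beta(\ell/r)^{d/2}+\ell^\nu+\ell^{1-\nu}\Big).\tag{9}$$

*Proof.* For $|y-x|\le\ell$,

$$f(y)\nabla u(y)=f(x)\nabla u(y)+\Phi'(F(x))\big(F(y)-F(x)\big)\nabla u(x)+O(\ell^{2\beta}).$$

Testing (1) with $\psi_\ell(x-\cdot)$ gives

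$$s*\psi_\ell(x)=f(x)\Delta(u*\psi_\ell)(x)+\Phi'(F(x))\nabla u(x)\cdot\nabla(F*\psi_\ell)(x)+O(\ell^{2\beta-1}).$$

Multiplying by $\ell^{1-\nu}/f(x)$ yields (8).

Let $A=a(F)^2\nabla u\nabla u^\top$, which is bounded in $C^\beta$. By (5) and (8),

$$Q^2-c_0V=A:\Xi+O\big(\ell^{-3\varepsilon}(\ell^\nu+\ell^{1-\nu})\big),$$

where the colon is the entrywise inner product. The weight $A$ depends on $F$, so we estimate $\langle A:\Xi,w\rangle$ deterministically from (5) and (6).

Fix $y\in[x,x+v]$ and put $g=(A-A(y))\phi_r(\cdot-y)$. Then $\|g\|_\infty\lesssim r^{\beta-d}$ and $[g]_{C^\beta}\lesssim r^{-d}$. Take nested grids of cubes with sides $t=\ell,2\ell,\dots,T$, where $r\le T<2r$, and let $E_t$ denote averaging over the cubes of side $t$. Write

$$g=(g-E_\ell g)+\sum_{t<T}(E_tg-E_{2t}g)+E_Tg.$$

Each term is supported on a set of volume $\lesssim r^d$. The first is $O(\ell^\beta r^{-d})$. Each of the others is constant on the cubes of its side $t$ and is $O(t^\beta r^{-d})$. Since $\beta<d/2$, (5) and (6) give

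$$\Big|\int g:\Xi\Big|\lesssim\ell^{\beta-2\varepsilon}+\ell^{-\varepsilon}\sum_{t\le T}t^\beta\big((\ell/t)^{d/2}+\ell^{2-2\nu}\big)\lesssim\ell^{-3\varepsilon}(\ell^\nu+\ell^{1-\nu}).$$

It remains to average $A(y):\langle\Xi,w_{y,r,0}\rangle$ over $y\in[x,x+v]$. By (6), replacing $A(y)$ with $A(x)$ costs at most a multiple of $|v|^\beta\ell^{-\varepsilon}((\ell/r)^{d/2}+\ell^{2-2\nu})$. What is left is $A(x):\langle\Xi,w\rangle$, which is again bounded by (6). ∎

Taking $v=0$, $r=\sqrt\ell$ and $\varepsilon$ small in (9), we obtain for every $\theta\in\Theta_0$

$$Q^2*\phi_{\sqrt\ell}\,(x)\to c_0V(x),\qquad x\in\mathcal O.\tag{10}$$

**Lemma A3.** *If $F\in C^\beta(\overline{\mathcal O})$, then $\{x\in\mathcal O:\nabla u(x)=0,\ s(x)\ne0\}$ is Lebesgue null.*

*Proof.* Let $s(x)\ne0$ and $m(r)=\sup_{B(x,r)}|\nabla u|$. Testing (1) with $\phi_r(x-\cdot)$ gives $m(r)\gtrsim r$ for small $r$. It follows that $m(2r)\le4m(r)$ along a sequence $r\to0$, since otherwise $m(r)=O(r^2)$. For these $r$, the interior estimate [17, Theorem 8.32] gives

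$$r^\beta[\nabla u]_{C^\beta(B(x,3r/2))}\lesssim m(2r)+r\lesssim m(r).$$

Thus $\nabla u\ne0$ on a ball of radius $cr$ inside $B(x,3r/2)$, with $c$ independent of $r$. So $x$ is not a density point of $\{\nabla u=0\}$, and the Lebesgue density theorem applies. ∎

## Appendix B. Proof of Theorem 1

Each $F(x)$ has a density, and $a'\ne0$ almost everywhere. By Fubini's theorem and Lemma A3, the set

$$\Theta_1=\{\theta\in\Theta_0:\ \mathcal U_\theta\text{ has full measure in }\mathcal U\}$$

has prior probability one.

**Step I: identification.** Let $\theta,\tilde\theta\in\Theta_1$ satisfy $u=\tilde u$ on $\mathcal U$. We show that $F=\tilde F$ on $\overline{\mathcal U}$.

By (10), $V=\tilde V$ on $\mathcal U$. Since $a>0$ and $\nabla u\ne0$ on a dense set, $a(F)=a(\tilde F)$ on $\mathcal U$.

Fix $x\in\mathcal U_{\tilde\theta}$. The function $a$ is invertible near $\tilde F(x)$. On a small ball $B'\subset\mathcal U_{\tilde\theta}$ around $x$ we therefore have $\tilde F=\iota(F)$, where $\iota$ is smooth and $a\circ\iota=a$. Taylor's formula gives

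$$\tilde Z=\iota'(F)Z+O(\ell^{\nu-2\varepsilon})$$

locally uniformly on $B'$. Apply (8) to both parameters. Since $Q=\tilde Q$, we find that

$$\big(1-\iota'(F)\big)Q\to0$$

locally uniformly on $B'$. By (10), $Q$ cannot tend to zero uniformly on any ball in $B'$, because $V>0$ there. Hence $\iota'(F)=1$ on $B'$.

For the same reason $F$ is not constant on $B'$: otherwise $Z$ would vanish and (8) would give $Q\to0$. Thus $F(B')$ contains an open interval, on which $\iota(t)=t+c$ and $a(t+c)=a(t)$. Condition 2 forces $c=0$, so $F(x)=\tilde F(x)$. The claim follows by density and continuity.

**Step II: consistency.** By the law of large numbers, $n^{-1}\sum_iY_ig(X_i)\to|\mathcal U|^{-1}\int_{\mathcal U}ug$ almost surely, for $g$ in a countable dense subset of $C(\overline{\mathcal U})$. So the infinite data sequence determines $u|_{\mathcal U}$.

Under $\mathbb P$, let $\tilde\theta$ be a conditionally independent copy of $\theta$ given this sequence. Almost surely, both parameters lie in $\Theta_1$ and have the same solution on $\mathcal U$. By Step I, the conditional law of $f|_{\overline{\mathcal U}}$ is the point mass at its true value.

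Apply the martingale convergence theorem to the posterior probabilities of a countable base of open balls in $C(\overline{\mathcal U})$. This gives the asserted convergence $\mathbb P$-almost surely, and Fubini's theorem concludes the proof. ∎

## Appendix C. Proof of Theorem 2

In Steps I–III we assume Condition 2 and (3). We take $B\subset\mathcal U$, and $n$ so large that $2\ell<\operatorname{dist}(B,\partial\mathcal U)$.

**Step I: two statistics.** Split the sample into halves $I_1,I_2$ and set

$$L_k(g)=\frac{|\mathcal U|}{|I_k|}\sum_{i\in I_k}Y_ig(X_i).$$

For $\theta\in\mathcal G_M$, bounded $g$ supported in $\mathcal U$ and $p\ge2$, Rosenthal's inequality gives

$$\|L_k(g)-\langle u,g\rangle\|_{L^p(P_\theta)}\le C_{p,M}\big(n^{-1/2}\|g\|_2+n^{-1+1/p}\|g\|_\infty\big).\tag{11}$$

Let $q=\ell^{1-\nu}\Delta(\psi_\ell)$, and define

$$\hat u(x)=L_1(\phi_\ell(x-\cdot)),\qquad\hat Q_k(x)=L_k(q(x-\cdot)).$$

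Let $\mathcal A_n$ be the data-dependent set of parameters $\theta$ such that

$$\|\hat u-u\|_{L^\infty(B)}\le\ell^{1+\nu-2\varepsilon},\qquad|\langle\hat Q_1\hat Q_2-Q^2,w\rangle|\le\ell^{d/2-2\varepsilon}\|w\|_2\tag{12}$$

for all admissible tube kernels $w$. We claim that

$$\sup_{\theta\in\mathcal G_M}P_\theta(\theta\notin\mathcal A_n)=O(n^{-2}).\tag{13}$$

Take $p$ large. The bias of $\hat u(x)$ is $O(\ell^{1+\beta})$, so (11) gives $\|\hat u(x)-u(x)\|_{L^p}\lesssim\ell^{1+\nu-\varepsilon}$. Similarly $\|\hat Q_k(x)-Q(x)\|_{L^p}\lesssim1$, and $|Q|\lesssim\ell^{-\varepsilon}$.

For $g$ supported in $B$ we have $\|q*g\|_2\lesssim\ell^{-1-\nu}\|g\|_2$ and $\|q*g\|_\infty\lesssim n^{1/2}\|g\|_2$. Hence (11) gives

$$\|\langle\hat Q_k-Q,g\rangle\|_{L^p}\lesssim\ell^{d/2}\|g\|_2 .$$

Now write

$$\langle\hat Q_1\hat Q_2-Q^2,w\rangle=\langle\hat Q_2-Q,w\hat Q_1\rangle+\langle\hat Q_1-Q,wQ\rangle.$$

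In the first term, condition on the first half of the sample and then use Minkowski's inequality. Both terms have $L^p$ norm $\lesssim\ell^{d/2-\varepsilon}\|w\|_2$.

The variables in (12) are Lipschitz in $x$, $r$ and $v$, with constant at most $n^C(1+\max_i|Y_i|)^2$. Markov's inequality and a net of polynomial size, as in Lemma A1, prove (13).

**Step II: comparison of two parameters.** Let $\theta\in\mathcal G_M$ satisfy $B\subset\mathcal U_\theta$. Choose $\eta>0$ such that

$$|\nabla u(x)|\ge\eta,\qquad|(a^2)'(F(x)+t)|\ge\eta\qquad\text{for }x\in B,\ |t|\le\eta.$$

Let $\frac12B$ be the concentric ball of half the radius. We prove that, for $n$ large,

$$\theta,\tilde\theta\in\mathcal G_M\cap\mathcal A_n,\quad\|\tilde F-F\|_{L^\infty(B)}\le\eta\quad\Longrightarrow\quad\|\tilde f-f\|_{L^\infty(\frac12B)}\lesssim\ell^{\nu-5\varepsilon}.\tag{14}$$

Constants may now also depend on $\eta$.

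Put $h=\tilde f-f$ and $e=\tilde u-u$. By (12) and interpolation with the $C^{1,\beta}$ bound,

$$\|e\|_{L^\infty(B)}\lesssim\ell^{1+\nu-2\varepsilon},\qquad\|\nabla e\|_{L^\infty(B)}\lesssim\ell^{\nu-2\varepsilon}.\tag{15}$$

Subtracting the two equations gives

$$\nabla\cdot(h\nabla u)=\tilde s-s-\nabla\cdot(\tilde f\nabla e).\tag{16}$$

*Choice of tubes.* We use the radii $r=\ell,2\ell,\dots,r_*$, where $r_*$ is the largest such number not exceeding $\ell^{d/(2\nu+d)}$. To each we attach the lengths

$$\bar R=r(r/\ell)^{2\nu},\qquad R=\ell^{2\varepsilon}\bar R .$$

Then

$$r\le\bar R\le\ell^\nu,\qquad\bar R^{1+\nu}\le r.\tag{17}$$

By monotonicity it suffices to check the upper bounds at $r=\ell^{d/(2\nu+d)}$, where $\bar R=\ell^{(d-4\nu^2)/(2\nu+d)}$. There $\bar R^{1+\nu}\le r$ is equivalent to $4\nu(1+\nu)\le d$. The bound $\bar R\le\ell^\nu$ is equivalent to $6\nu^2\le d(1-\nu)$, which follows from (3).

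Since $\bar R\ge\ell$ and $\nu\beta>\varepsilon$, (17) implies

$$\frac Rr\bar R^\beta\le\ell^\varepsilon,\qquad\bar R^\beta\le\ell^\varepsilon.\tag{18}$$

Fix $x\in\frac34B$, and put

$$p=\nabla u(x),\qquad v=Rp/|p|,\qquad H(x)=\sup_{|y-x|\le3\ell^\nu}|h(y)|.$$

For large $n$, all tubes below are admissible and are supported within distance $3\bar R$ of $x$.

*Transport along a tube.* Let $y\in[x,x+v]$, and test (16) with $\phi_r(y-\cdot)$. Replace $\nabla u$ by $p$ on the left and $\tilde f$ by $\tilde f(y)$ on the right, and integrate by parts in the term $\tilde f(y)\nabla e$. This gives

$$|p\cdot\nabla(h*\phi_r)(y)|\lesssim\frac{\bar R^\beta}rH(x)+1+\frac{\|e\|_{L^\infty(B)}}{r^2}+r^{\beta-1}\|\nabla e\|_{L^\infty(B)}.$$

The same bound holds with $\phi_{2r}$. We integrate along the segment and use (15), (17), (18) and the inequality $R\ell/r^2\le(\ell/r)^{1-2\nu}\le1$. The result is

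$$|h*\phi_{r'}(x)-\langle h,w_{x,r',v}\rangle|\lesssim\ell^{\nu-2\varepsilon}+\ell^\varepsilon H(x),\qquad r'\in\{r,2r\}.\tag{19}$$

*Small scales.* Write $h=m_1(\tilde F-F)$, where $m_1=\int_0^1\Phi'(F+t(\tilde F-F))\,dt$. This function is bounded in $C^\beta$ and bounded away from zero. Replace $m_1$ by $m_1(x)$, and apply (7) to both $F$ and $\tilde F$. Since $r^\nu(r/R)^{1/2}=\ell^{\nu-\varepsilon}$,

$$|\langle h,w_{x,r,v}-w_{x,2r,v}\rangle|\lesssim\ell^{\nu-2\varepsilon}+\bar R^\beta H(x).$$

Together with (19), this gives

$$|h*\phi_r(x)-h*\phi_{2r}(x)|\lesssim\ell^{\nu-2\varepsilon}+\ell^\varepsilon H(x).\tag{20}$$

*The largest scale.* Take $r=r_*$ and $w=w_{x,r_*,v}$. Then $(\ell/r_*)^{\nu+d/2}\lesssim\ell^\nu$. Also, (17) gives $\bar R^\nu\le(\ell/r_*)^{2\nu}$. Using (4), we get

$$\ell^{d/2}\|w\|_2+|v|^\beta(\ell/r_*)^{d/2}\lesssim\ell^{-\varepsilon}(\ell/r_*)^{\nu+d/2}\lesssim\ell^{\nu-\varepsilon}.$$

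Both parameters satisfy (9), and both satisfy (12) with the same statistic $\hat Q_1\hat Q_2$. Since $\ell^{1-\nu}\le\ell^\nu$, it follows that

$$|\langle\tilde V-V,w\rangle|\lesssim\ell^{\nu-4\varepsilon}.$$

By (15), $\tilde V-V=m_2h+O(\ell^{\nu-2\varepsilon})$ on $B$, where

$$m_2=\frac{|\nabla u|^2}{m_1}\int_0^1(a^2)'\big(F+t(\tilde F-F)\big)\,dt.$$

This function is bounded in $C^\beta$, and $|m_2|\gtrsim1$ on $B$ by the choice of $\eta$. Replacing $m_2$ by $m_2(x)$ and using (19), we obtain

$$|h*\phi_{r_*}(x)|\lesssim\ell^{\nu-4\varepsilon}+\ell^\varepsilon H(x).\tag{21}$$

*Summation.* We have $|h(x)-h*\phi_\ell(x)|\lesssim\ell^\beta$. Adding (21) and the $O(\log n)$ estimates (20) gives

$$|h(x)|\le C\log n\,\big(\ell^{\nu-4\varepsilon}+\ell^\varepsilon H(x)\big),\qquad x\in\tfrac34B.$$

Start from $x\in\frac12B$ and iterate this inequality $\lceil1/\varepsilon\rceil$ times. Each iteration moves the point by at most $3\ell^\nu$, so for large $n$ it stays in $\frac34B$. Since $\|h\|_\infty\lesssim1$, this proves (14).

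**Step III: posterior contraction.** Under $\mathbb P$, the sequence $\Pi(\mathcal G_M^c\mid D_n)$ is a nonnegative martingale with mean $\Pi(\mathcal G_M^c)$. Doob's maximal inequality and monotonicity in $M$ give

$$\lim_{M\to\infty}\sup_n\Pi(\mathcal G_M^c\mid D_n)=0\qquad\mathbb P\text{-a.s.}\tag{22}$$

By (13),

$$\mathbb E\,\Pi(\mathcal G_M\setminus\mathcal A_n\mid D_n)=\mathbb P(\theta\in\mathcal G_M\setminus\mathcal A_n)=O(n^{-2}).$$

Thus, almost surely, the truth $\theta$ lies in $\mathcal A_n$ for all large $n$, and $\Pi(\mathcal G_M\setminus\mathcal A_n\mid D_n)\to0$ for every integer $M$. These statements, (22) and Theorem 1 hold simultaneously for all rational $B$ and $\varepsilon$.

Work on this event. Let $B\subset\mathcal U_\theta$, and choose $\varepsilon$ so that $\ell^{\nu-5\varepsilon}=o(n^{-\lambda})$. By Theorem 1, the posterior probability of $\|\tilde F-F\|_{L^\infty(B)}>\eta$ tends to zero. For every $M$ with $\theta\in\mathcal G_M$, (14) then gives

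$$\limsup_n\,\Pi\big(\tilde\theta:\|\tilde f-f\|_{L^\infty(\frac12B)}>n^{-\lambda}\,\big|\,D_n\big)\le\sup_n\Pi(\mathcal G_M^c\mid D_n).$$

Let $M\to\infty$, cover $K$ by finitely many such half-balls, and apply Fubini's theorem. This proves (i).

**Step IV: the lower bound.** Given $\lambda>\lambda_*$, choose $\varepsilon>0$ with $n^{-\lambda}=o(\ell^{\nu+\varepsilon})$. Fix $g\in C_c^\infty(\mathbb R^d)$ with $g(0)=1$, and an integer $k$. For $0\le j\le k$, let $\theta_j$ be obtained from $\theta$ by replacing $F$ with

$$F_j=F+j\ell^{\nu+\varepsilon}g((\cdot-x)/\ell).$$

By Condition 1, the shift has RKHS norm $O(\ell^\varepsilon)$. By the Cameron–Martin theorem, the total variation distance between the laws of $F_j$ and $F$ tends to zero.

The difference $u_j-u\in H_0^1(\mathcal O)$ solves

$$\nabla\cdot(f_j\nabla(u_j-u))=-\nabla\cdot((f_j-f)\nabla u).$$

We use the $W^{1,t}$ estimate of [18]: if $z\in H^1_0(\mathcal O)$ solves $\nabla\cdot(c\nabla z)=\nabla\cdot E$, then $\|\nabla z\|_t\le C\|E\|_t$ for $1<t<\infty$, uniformly over $\log c$ bounded in a Hölder space.

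Choose $t>2d/(d+2)$ with $d/t\ge1+d/2-\varepsilon/2$. Then $W_0^{1,t}\subset L^2$, and for almost every $\theta$,

$$\sqrt n\,\|u_j-u\|_2\le C_{\theta,k}\sqrt n\,\ell^{\nu+\varepsilon+d/t}\le C_{\theta,k}\,\ell^{\varepsilon/2}.$$

By Pinsker's inequality, the laws of $D_n$ under $\theta_j$ and $\theta$ merge in total variation. Combining this with the preceding paragraph and dominated convergence, the $\mathbb P$-laws of $(\theta_j,D_n)$ and $(\theta,D_n)$ merge in total variation. This remains true if the estimator's independent randomisation is included.

Hence the events $E_j=\{|\hat f_n-f_j(x)|\le n^{-\lambda}\}$ satisfy $\mathbb P(E_j)=\mathbb P(E_0)+o(1)$. For fixed $A$ and large $n$, they are pairwise disjoint on $\{|F(x)|\le A\}$. Therefore

$$\limsup_n\mathbb P(E_0)\le\frac1{k+1}+\mathbb P(|F(x)|>A).$$

Letting $A,k\to\infty$ proves (ii). ∎

## Appendix D. Proof of Theorem 3

By Step II of Appendix B, it suffices to show that two parameters $\theta,\tilde\theta\in\Theta_0$ with the given $s,b$ and the same solution $u$ have $f=\tilde f$. Put

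$$J=f\nabla u,\qquad\rho=\tilde f/f-1,\qquad\mathcal Z=\{x\in\mathcal O:\nabla u(x)=0\}.$$

Then

$$\nabla\cdot J=s,\qquad\nabla\cdot(\rho J)=0.\tag{23}$$

**Step I: regularity of the ratio.** Let $\gamma_*=\nu+\nu/(2+2\nu)$. We show that $\rho\in C^\gamma_{\rm loc}(\mathcal O\setminus\mathcal Z)$ for every $\gamma<\gamma_*$.

This holds for $\gamma=\beta$. Suppose that it holds for some $\gamma<\gamma_*$. For $x$ in a compact subset of $\mathcal O\setminus\mathcal Z$ and small $r$, put

$$R=r^{(1+\varepsilon)/(1+\beta)}\ge r,\qquad v=RJ(x)/|J(x)|.$$

For $y\in[x,x+v]$, test the identity $\nabla\cdot((\rho-\rho(y))J)=-\rho(y)s$ with $\phi_r(y-\cdot)$. This gives

$$|J(x)\cdot\nabla(\rho*\phi_r)(y)|\lesssim R^\beta r^{\gamma-1}+1,$$

and likewise for $\phi_{2r}$. So $\rho*(\phi_r-\phi_{2r})(x)$ differs from its average over the segment by $O(r^{\gamma+\varepsilon}+R)$.

Now $\rho$ is a smooth function of $(F,\tilde F)$. Linearising it at $y$, and then moving the coefficients from $y$ to $x$, gives

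$$\rho*(\phi_r-\phi_{2r})(y)=\big(c_1(x)F+c_2(x)\tilde F\big)*(\phi_r-\phi_{2r})(y)+O(R^\beta r^\beta),$$

with bounded $c_1,c_2$. Apply (7) with $n$ chosen so that $\ell_n\le r\le2\ell_n$. We obtain

$$|\rho*(\phi_r-\phi_{2r})(x)|\lesssim r^{\gamma+\varepsilon}+R+R^\beta r^\beta+r^{\nu-\varepsilon}(r/R)^{1/2}+r^{1-\varepsilon}.$$

As $\varepsilon\to0$, the exponents of $r$ in the last four terms tend to $1/(1+\nu)$, $\nu+\nu/(1+\nu)$, $\gamma_*$ and $1$. All four limits are at least $\gamma_*$, because $\nu\le1/2$. The right-hand side is thus $O(r^{\gamma'})$ with $\gamma'=\min(\gamma+\varepsilon,\gamma_*-C\varepsilon)$.

Summing over dyadic scales gives $|\rho-\rho*\phi_r|\lesssim r^{\gamma'}$. Iterating the identity

$$\nabla(\rho*\phi_r)=\nabla\phi_r*(\rho-\rho*\phi_{2r})+\phi_r*\nabla(\rho*\phi_{2r})$$

gives $|\nabla(\rho*\phi_r)|\lesssim r^{\gamma'-1}$ locally. Hence $\rho\in C^{\gamma'}_{\rm loc}$. Finitely many repetitions reach the exponent $\gamma_*-C\varepsilon$, and $\varepsilon$ is arbitrarily small.

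The assumption $\nu>(\sqrt2-1)/2$ is equivalent to $\nu+\gamma_*>1/2$. We may therefore fix $\beta<\nu$ and $\gamma<\gamma_*$ with $\beta+\gamma>1/2$.

**Step II: a chain rule.** We prove that

$$\nabla\cdot(\rho^2J)=-s\rho^2\qquad\text{in }\mathcal O\setminus\mathcal Z.\tag{24}$$

For a positive $c\in C^\beta$, solve $\nabla\cdot(c\nabla T^k)=0$ on a ball of radius $r$, with boundary values $T^k=x_k$. Scaling and [17, Theorems 8.16 and 8.33] give $\|DT-I\|_\infty\lesssim r^\beta$. For small $r$, the map $T$ is thus a $C^{1,\beta}$ diffeomorphism onto its image. We call its components *$c$-harmonic coordinates*.

Let $L$ be a compactly supported $C^\beta$ function equal to $\log f$ near the point under consideration. Let $N$ be its Newtonian potential, so that $\Delta N=L$ and $N\in C^{2,\beta}$. Put $S=\nabla^2N(y)-\nabla^2N(x)$. We claim that if $z\in C^{1,\beta}$ and $\nabla\cdot(e^{\pm L}\nabla z)$ is bounded, then locally uniformly

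$$\nabla z(y)=(I\mp S)\nabla z(x)+O(|x-y|^{2\beta}).\tag{25}$$

This is a controlled expansion of the kind used in [19].

To prove it, let $p=\nabla z(x)$ and $\zeta=z\pm p\cdot\nabla N$. Then $\Delta\zeta-\nabla\cdot E$ is bounded, where

$$E=\big(1-e^{\pm(L-L(x))}\big)\nabla z\pm(L-L(x))p.$$

On $B(x,t)$ we have $|E|\lesssim t^{2\beta}$ and $[E]_{C^\beta}\lesssim t^\beta$. Put $r=|x-y|$. Split a cut-off of $E$ smoothly into a piece supported in $B(x,4r)$ and pieces at dyadic distances $t\ge2r$ from $x$.

The operator $\nabla\Delta^{-1}\nabla\cdot$ is bounded for the $C^\beta$ seminorm, so the first piece contributes $O(r^{2\beta})$ to $\nabla\zeta(y)-\nabla\zeta(x)$. Differentiating its kernel shows that the piece at distance $t$ contributes $O(rt^{2\beta-1})$. These terms sum to $O(r^{2\beta})$, since $2\beta<1$. What remains of $\zeta$ has bounded Laplacian and contributes $O(r\log(1/r))$. This proves (25).

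Now let $T$ be $(1/f)$-harmonic coordinates. Up to errors $O(|x-y|^{2\beta})$,

$$\nabla u(y)=(I-S)\nabla u(x),\qquad DT(y)=DT(x)(I+S),$$

$$\det DT(y)=(1+\operatorname{tr}S)\det DT(x),\qquad f(y)=(1+\operatorname{tr}S)f(x).$$

The first-order terms cancel in the transformed flux, so

$$\bar J:=\Big(\frac{f\,DT\,\nabla u}{\det DT}\Big)\circ T^{-1}\in C^{2\beta}_{\rm loc}.$$

With $\bar\rho=\rho\circ T^{-1}$ and $\bar s=(s/\det DT)\circ T^{-1}$, equations (23) become $\nabla\cdot\bar J=\bar s$ and $\nabla\cdot(\bar\rho\bar J)=0$.

We apply the commutator argument of Constantin, E and Titi [20]. Let a subscript $t$ denote convolution with $\phi_t$. Then

$$C_t:=(\bar\rho\bar J)_t-\bar\rho_t\bar J_t=O(t^{\gamma+2\beta}),\qquad\nabla\bar\rho_t=O(t^{\gamma-1}),$$

and

$$\nabla\cdot(\bar\rho_t^2\bar J_t)+\bar s_t\bar\rho_t^2=-2\bar\rho_t\nabla\cdot C_t.$$

The right-hand side tends to zero in distributions, because $2\gamma+2\beta>1$. Changing variables back gives (24).

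**Step III: conclusion.** We first show that $|\nabla u|$ is locally comparable to a Lipschitz function. As in [21], take $f$-harmonic coordinates $T$, and let $A=(f\,DT\,DT^\top)\circ T^{-1}\in C^\beta$. On a small ball in the image of $T$, solve

$$A:\nabla^2z=s\circ T^{-1}$$

with boundary values $u\circ T^{-1}$. By [17, Theorem 6.13], $z$ is continuous up to the boundary and $C^{2,\beta}$ inside. The chain rule shows that $\nabla\cdot(f\nabla(z\circ T))=s$, so $z\circ T=u$ by the maximum principle. Thus $|\nabla u|\simeq|\nabla z\circ T|$. If $\mathcal Z$ is nonempty, it follows that

$$|J|\lesssim\operatorname{dist}(\cdot,\mathcal Z)\quad\text{on compact subsets of }\mathcal O.\tag{26}$$

For $t>0$ put $\chi_t=\min\{1,(\operatorname{dist}(\cdot,\mathcal Z)/t-1)_+\}$, with $\chi_t=1$ if $\mathcal Z$ is empty. Following the idea in [10] of weighting by the solution, we test (24) with $(-u-\delta)_+\chi_t$, where $\delta>0$. This function is Lipschitz, and has compact support in $\mathcal O\setminus\mathcal Z$ because $b=0$. Since $J\cdot\nabla u\ge0$, we get

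$$\int s\rho^2(-u-\delta)_+\chi_t\le\int\rho^2(-u-\delta)_+\,J\cdot\nabla\chi_t .$$

By (26), the right-hand side is at most a multiple of the measure of $\{x\in\mathcal O:0<\operatorname{dist}(x,\mathcal Z)\le2t\}$, which tends to zero with $t$. By Lemma A3, $\mathcal Z$ is null. Letting $t\to0$ and then $\delta\to0$ shows that $\rho=0$ on $\{u<0\}$.

The maximum principle gives $u\le0$, and $u$ cannot vanish on an open set because $s>0$. So $\{u<0\}$ is dense, and $\rho\equiv0$. ∎
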